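# Preference Elicitation at the Cost of Describing Equilibrium Prices

Claude

*Autonomous unpublished manuscript*

### Abstract

Lahaie and Parkes showed that when valuations are exactly learnable, an optimal allocation in a combinatorial auction can be elicited with a number of value and demand queries polynomial in the size of the valuations. We remove the learning hypothesis and the value queries, and we replace the size of the valuations by the size of the prices. If equilibrium prices that single out an optimal allocation can be written in $\kappa$ bits in a given language, then $3n(\kappa+1)$ demand queries suffice, however complex the valuations of the $n$ agents are. This is optimal up to a constant factor. It follows that, once ties are broken in a fixed order, the number of demand queries needed for any finite valuation class equals its nondeterministic communication complexity, up to factors linear in the numbers of agents and goods. We also show that the Vickrey outcome can be elicited with $O(n^2\kappa)$ demand queries when universal equilibrium prices of the same kind have $\kappa$ bits, and that this bound is optimal too.

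## 1 Introduction

A bidder in a combinatorial auction has a value for each of exponentially many bundles. An iterative auction tries to find an optimal allocation without collecting all these values, by quoting prices and observing demand. We ask when this can be done with few queries.

Lahaie and Parkes [14] gave a general sufficient condition. If each agent's valuation class is exactly learnable from membership and equivalence queries, then an optimal allocation can be elicited with value and demand queries. The cost is polynomial in the size of the valuations. They justify this parameter by observing that every protocol reveals equilibrium prices, and that in the worst case prices are as complex as valuations. On a particular instance, however, prices can be exponentially simpler.

We show that the size of the prices is enough. Call prices *decisive* if every agent demands its part of the seller's revenue-maximizing allocation, where the seller breaks ties in a fixed order. The valuations themselves are always decisive prices. Our results are as follows.

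- In the query model of [14], $3n(\kappa+1)$ demand queries suffice. Here $\kappa$ is the length of the shortest description of decisive prices, normalized to leave the agents no surplus (Theorem 1). The language is arbitrary, and $\kappa$ need not be known. A variant has polynomial communication (Theorem 3). These results imply Theorems 1 and 2 of [14].
- If agents answer with a best bundle, no normalization is needed. Whenever a finite family $P$ contains decisive prices, $3n(\log|P|+1)$ queries suffice, even for arbitrary real valuations (Theorem 2). Both query bounds are tight up to a constant factor (Theorem 5).
- The condition is necessary as well as sufficient. If verifying the first optimal allocation on a finite class takes $N$ bits, then finding it takes between $N/m$ and $3n(N+1)$ best-response demand queries, where $m$ is the number of goods (Theorem 4).
- For the Vickrey outcome, the tight bound is $\Theta(n^2\log|P|)$ (Theorems 6 and 7).

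**Related work.** Blum et al. [5] compare learning with elicitation under item prices. Lahaie, Constantin and Parkes [12] extend the framework of [14] to atomic bidding languages and treat incentives. Their guarantees still depend on learning the valuations.

Nisan and Segal [17] show that *verifying* an optimal allocation amounts to announcing supporting prices. In [16] they show that the analogous statement for *finding* one is false. They give a class for which $O(m)$ bits of communication suffice, but exponentially many demand queries are needed, even with nonlinear prices. Our Theorem 4 shows that such a gap can come only from the freedom to choose among tied optima. It cannot occur when the optimum is always unique, or when ties are broken in a fixed order. General simulations of nondeterministic protocols by deterministic ones are due to Aho, Ullman and Yannakakis [2]; see Dobzinski and Ron [8] for a multi-agent version. These lose a quadratic factor and use unrestricted messages, so they do not yield demand queries.

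Bounds in terms of prices are known when the prices lie in a given low-dimensional linear space. Examples are the linear programming and cutting-plane methods for item prices [6, 17, 18] and the subgradient auctions of Abernethy, Lahaie and Telgarsky [1]. Lahaie and Lubin [13] enlarge a polynomial price space adaptively and evaluate its speed of convergence experimentally. Our price families need no linear or convex structure.

Several of our tools are borrowed. Eliminating candidates by a vote is the idea of the halving algorithm [3, 15]. Its implementation by sampling with an NP oracle is due to Bshouty et al. [7]. Theorem 4 is analogous to the certificate characterizations of exact learning by Hegedűs [10] and Hellerstein et al. [11]. The additional difficulty here is that there is no target function to learn. Equilibrium prices are not unique, and no single agent knows them.

## 2 The Models

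### 2.1 Preference Elicitation

There are $n$ agents and a set $M=\{1,\dots,m\}$ of goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and quasi-linear utility. An *allocation* $A=(A_1,\dots,A_n)$ is a tuple of disjoint bundles; goods may remain unsold. For any tuple $f=(f_1,\dots,f_n)$ of real functions on bundles, write $f(A)=\sum_i f_i(A_i)$. An allocation is *optimal* if it maximizes $v(A)$. Logarithms are to base 2.

Fix a total order $\prec$ on allocations, and let $\mathrm{win}(f)$ be the first allocation that maximizes $f(A)$. The order is arbitrary unless stated otherwise. The *lexicographic* order lists allocations by decreasing $\beta(A)$, where

$$\beta_i(S)=i\sum_{j\in S}(n+1)^{j-1}. \tag{1}$$

The numbers $\beta(A)$ are distinct integers in $[0,(n+1)^m)$.

Agent $i$ *demands* $S$ at prices $p_i:2^M\to\mathbb R$ if $S$ maximizes $v_i-p_i$. We consider three queries.

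- A *value query* on $S$ returns $v_i(S)$.
- A *demand query* $(p_i,S)$, as in [14], returns YES if the agent demands $S$. Otherwise it returns some bundle of strictly greater utility.
- A *best-response demand query* is the same, except that the returned bundle must be demanded.

Our bounds hold however the agents choose among permitted answers. Adding a constant to all of an agent's prices, including that of $\emptyset$, changes no answer. Quoted prices can therefore always be made non-negative, as [14] requires.

### 2.2 Verification

Let $V=V_1\times\dots\times V_n$ be a product of finite valuation classes. A *rectangle* is a nonempty product $R_1\times\dots\times R_n\subseteq V$. For a function $F$ on $V$, the *nondeterministic communication complexity* $N(F)$ is the logarithm of the least number of rectangles that cover $V$ and on each of which $F$ is constant. It is the length of a message that lets the agents confirm the value of $F$, each by checking only its own valuation.

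In a deterministic protocol, the profiles that produce a given transcript form a rectangle. A protocol for $F$ with at most $t$ transcripts therefore gives $N(F)\le\log t$.

## 3 Parallels between Prices and Hypotheses

A *price system* is a tuple $p=(p_1,\dots,p_n)$ of real functions on bundles. Price systems will play the part that hypotheses play in learning.

**Definition 1** *A price system $p$ is **decisive** for $v$ if each agent $i$ demands $\mathrm{win}(p)_i$ at $p_i$. It is a **certificate** for $v$ if, for every $i$, we have $p_i(\emptyset)=0$ and $p_i\ge v_i$, with equality at $\mathrm{win}(p)_i$.*

Thus $p$ is decisive when $(\mathrm{win}(p),p)$ is a Lindahl equilibrium. Every certificate is decisive, and $v$ is a certificate for itself.

**Lemma 1** *Let $p$ be decisive for $v$, and let $\pi_i=\max_S(v_i(S)-p_i(S))$. Then $\mathrm{win}(v)=\mathrm{win}(p)$. Moreover, adding $\pi_i$ to each $p_i$ and then resetting the price of $\emptyset$ to zero gives a certificate for $v$.*

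**Proof:** Let $A=\mathrm{win}(p)$. Summing the agents' demand inequalities gives $v(B)-v(A)\le p(B)-p(A)$ for every allocation $B$. The right side is non-positive, and it is negative if $B\prec A$. Hence $\mathrm{win}(v)=A$.

Next, $p_i+\pi_i\ge v_i$ with equality at $A_i$, and adding constants does not change $\mathrm{win}(p)$. The reset preserves this inequality, raises no price, and leaves the price of $A_i$ unchanged. So $A$ remains the first maximizer. $\square$

The next construction is Nisan and Segal's [17]. We need only observe that it respects the order.

**Lemma 2** *Suppose $\mathrm{win}(v)=A$ for every $v$ in a finite rectangle $R$. Then the prices*

$$p^R_i(S)=\max_{u_i\in R_i}\big(u_i(S)-u_i(A_i)\big)$$

*are decisive for every $v\in R$.*

**Proof:** We have $p^R_i(A_i)=0$, and each $v_i\in R_i$ demands $A_i$ at $p^R_i$. Given an allocation $B$, choose for each $i$ a valuation $u_i$ attaining the maximum at $B_i$. Then $u\in R$ and $p^R(B)=u(B)-u(A)$. This is non-positive, and negative if $B\prec A$. Hence $\mathrm{win}(p^R)=A$. $\square$

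An agent can tell us that a price is too low. We also need evidence that prices are too high, which no single agent can supply. The following lemma provides it.

**Lemma 3** *Let $h_i\ge v_i$ for all $i$, and let $A=\mathrm{win}(h)$. Suppose some agent does not demand its part of $A$ at $h$. Then every certificate $p$ for $v$ has $p_i(A_i)<h_i(A_i)$ for some $i$.*

**Proof:** Suppose a certificate $p$ has no such $i$, and let $B=\mathrm{win}(p)$. Then

$$h(A)\le p(A)\le p(B)=v(B)\le h(B)\le h(A).$$

Equality holds throughout. So $A$ maximizes $p$, which gives $B\preceq A$, and $B$ maximizes $h$, which gives $A\preceq B$. Hence $A=B$ and $v(A)=h(A)$. Since $h\ge v$, every agent has utility zero for $A_i$ and at most zero for all other bundles. This contradicts the hypothesis. $\square$

We combine candidate prices by taking quantiles. Let $C$ be a countable set with positive weights $w$ and finite total weight $w(C)>\theta>0$. The *$\theta$-quantile* of $f:C\to\mathbb R$ is the least $t$ with $w\{f\le t\}\ge\theta$. It exists because $t\mapsto w\{f\le t\}$ is right-continuous with limits $0$ and $w(C)$. It satisfies

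$$w\{f\le t\}\ge\theta\qquad\text{and}\qquad w\{f<t\}\le\theta. \tag{2}$$

The second inequality remains true when elements are later deleted from $C$. This lets us keep one agent's prices fixed while we question the others.

## 4 From Verification to Preference Elicitation

A *price language* is a prefix-free set $L$ of nonempty binary strings, in which each $c\in L$ denotes a price system $p^c$ with $p^c_i(\emptyset)=0$. Let $\kappa(v)$ be the length of the shortest string that denotes a certificate for $v$. In this section we count only queries.

> Start with $C=L$ and weights $w(c)=2^{-|c|}$, and repeat the following phase. At its start put $W=w(C)$ and $\theta=W/(2n)$. Begin a new phase as soon as $w(C)\le W/2$.
>
> 1. For $i=1,\dots,n$ in turn, let $h_i(S)$ be the $\theta$-quantile of $p^c_i(S)$ over $C$, for every $S$. Ask agent $i$ the query $(h_i,\emptyset)$.
>    - If it returns $S$, delete every $c$ with $p^c_i(S)\le h_i(S)$, recompute $h_i$, and ask again.
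>    - If it says YES, keep $h_i$ for the rest of the phase.
> 2. Let $A=\mathrm{win}(h)$, and ask each agent $i$ the query $(h_i,A_i)$. If all say YES, output $A$ and $h$. Otherwise delete every $c$ such that $p^c_i(A_i)\ge h_i(A_i)$ for all $i$.

Figure 1: Elicitation from a price language.

**Theorem 1** *For every price language and every profile $v$ with $\kappa(v)<\infty$, the algorithm of Figure 1 outputs the optimal allocation $\mathrm{win}(v)$, together with supporting prices, after at most $3n(\kappa(v)+1)$ demand queries.*

**Proof:** Any output $h$ is decisive, so the output is correct by Lemma 1.

No certificate $p$ for $v$ is ever deleted. Indeed, $h_i(\emptyset)=0$, so a bundle $S$ returned in step 1 satisfies $p_i(S)\ge v_i(S)>h_i(S)$. A YES in step 1 means that $h_i\ge v_i$, so Lemma 3 applies to step 2.

By (2), each returned bundle in step 1 deletes weight at least $W/(2n)$. A phase therefore contains at most $n$ such answers. It also contains at most $n$ YES answers in step 1, and at most $n$ queries in step 2. A string that survives step 2 has $p^c_i(A_i)<h_i(A_i)$ for some $i$. By (2), these strings have total weight at most $n\theta=W/2$. So each phase makes at most $3n$ queries, and either halts or at least halves the weight.

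The initial weight is at most 1 by Kraft's inequality, and the weight never falls below $2^{-\kappa(v)}$. Hence there are at most $\kappa(v)+1$ phases. $\square$

A certificate specifies each agent's value for its own bundle, so $\kappa(v)$ depends on the precision of these $n$ values. Best-response queries remove this dependence. The obstacle is that decisive prices constrain only differences of values, measured from the bundle that those prices assign. Different candidates assign different bundles, so we must align them before taking quantiles. We do this by a fixed-point argument that is standard for monotone, additively homogeneous maps (see [9]).

**Lemma 4** *Let $C$ be a finite set with unit weights, and let $0<\theta<|C|$. For each $c\in C$, let $a_c$ be a bundle and $q_c$ a real function on bundles. There are $h:2^M\to\mathbb R$ and $\lambda\in\mathbb R$ such that, for every $S$, the $\theta$-quantile of $h(a_c)+q_c(S)$ over $C$ equals $h(S)+\lambda$.*

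**Proof:** Write $\Phi(h)(S)$ for this quantile. If each entry of a list changes by at most $\varepsilon$, so does its quantile. Hence $\Phi$ is continuous, and

$$|\Phi(h)(S)-\Phi(h)(\emptyset)|\le K:=\max_{c,T}|q_c(T)-q_c(\emptyset)|.$$

The map $h\mapsto\Phi(h)-\Phi(h)(\emptyset)$ thus sends the cube $[-K,K]^{2^M}$ continuously into itself. Take a fixed point $h$, by Brouwer's theorem, and put $\lambda=\Phi(h)(\emptyset)$. $\square$

Let $P$ be a finite family of price systems. For $p\in P$ write $A^p=\mathrm{win}(p)$, and shift each $p_i$ by a constant so that $p_i(A^p_i)=0$. Then $p(B)\le0$ for all $B$, strictly if $B\prec A^p$. Also, $p$ is decisive for $v$ exactly when

$$v_i(S)-v_i(A^p_i)\le p_i(S)\quad\text{for all } i,S. \tag{3}$$

> Start with $C=P$ and unit weights, and repeat the following phase. At its start put $W=|C|$ and $\theta=W/(4n)$. Begin a new phase as soon as $|C|\le W/2$.
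>
> 1. For $i=1,\dots,n$ in turn, apply Lemma 4 to the pairs $(A^p_i,p_i)$, $p\in C$, to get $h_i$ and $\lambda$.
>    - If $\lambda<0$, ask for a bundle $S$ that agent $i$ demands at $h_i$. Delete every $p$ with $h_i(A^p_i)+p_i(S)<h_i(S)$, and repeat with the same agent.
>    - If $\lambda\ge0$, keep $h_i$ and make no query.
> 2. Let $A=\mathrm{win}(h)$, and let $D$ be the set of surviving $p$ with $A^p=A$. For $i=1,\dots,n$ in turn, let $g_i(S)$ be the $\theta$-quantile of $p_i(S)$ over $D$, and ask the query $(g_i,A_i)$.
>    - If it returns $S$, delete every $p\in D$ with $p_i(S)\le g_i(S)$, recompute $g_i$, and ask again.
>    - If it says YES, keep $g_i$.
> 3. Output $A$ and $g$.

Figure 2: Elicitation from a family of unnormalized prices.

**Theorem 2** *Let $P$ be any finite family of price systems, and let $v$ be any profile for which some member of $P$ is decisive. The algorithm of Figure 2 outputs $\mathrm{win}(v)$, together with decisive prices, after at most $3n(\log|P|+1)$ best-response demand queries.*

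**Proof:** We first show that step 2 is well defined. When $h_i$ is kept we have $\lambda\ge0$. By (2), at most $\theta$ survivors then have $h_i(A^p_i)+p_i(A_i)<h_i(A_i)$. So all but at most $n\theta$ survivors satisfy the reverse inequality for every $i$. Summing over $i$, these satisfy

$$h(A^p)+p(A)\ge h(A).$$

But $h(A^p)\le h(A)$ and $p(A)\le0$, so both are equalities. Thus $A^p$ maximizes $h$ and $A$ maximizes $p$, which forces $A^p=A$. Hence $|C\setminus D|\le W/4$. As long as the phase continues, it follows that

$$|D|>W/4=n\theta. \tag{4}$$

Next, no decisive $p$ is deleted. A system deleted in step 1 satisfies

$$v_i(S)-v_i(A^p_i)\ge h_i(S)-h_i(A^p_i)>p_i(S).$$

In step 2 we have $g_i(A_i)=0$, so a deleted system satisfies $v_i(S)-v_i(A_i)>g_i(S)\ge p_i(S)$. Both violate (3).

Suppose step 3 is reached, and let $B$ be any allocation. By (2) and (4), some $p\in D$ has $p_i(B_i)\ge g_i(B_i)$ for all $i$. Therefore $g(B)\le p(B)\le0=g(A)$, and $g(B)<0$ if $B\prec A$. So $\mathrm{win}(g)=A$. Every agent has said YES, so $g$ is decisive and $A=\mathrm{win}(v)$.

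Finally, by (2), each query in step 1 and each returned bundle in step 2 deletes at least $\theta$ systems. A phase has at most $2n$ such queries, and at most $n$ YES answers in step 2. Each phase halts or at least halves $|C|$, and $C$ never becomes empty. There are thus at most $\log|P|+1$ phases. $\square$

## 5 Communication Complexity

The quantiles in Figure 1 involve the whole language. Following the sampling idea of [7], we replace them by quantiles of a short list. Call a price language *polynomially interpretable* if membership in $L$ can be tested, and the rational number $p^c_i(S)$ computed, in time polynomial in $|c|$, $n$ and $m$.

**Theorem 3** *For every price language, a deterministic algorithm finds $\mathrm{win}(v)$ with $O(n^2\kappa(v))$ demand queries and communication polynomial in $n$, $m$ and $\kappa(v)$. Each quoted price function is a pointwise order statistic of $O(n(m+\log n))$ price functions with descriptions of length at most $2\kappa(v)$.*

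*If the language is polynomially interpretable and $\prec$ is lexicographic, a randomized version is always correct and runs in expected time polynomial in the same parameters, given an NP oracle.*

**Proof:** The algorithm works in rounds. Let $s$ be the least power of two for which the set $C$ of undeleted strings of length at most $s$ is nonempty. Put $j=6(m+\lceil\log n\rceil+2)$. Draw $4nj$ independent uniform samples from $C$, and let $h_i(S)$ be the $j$-th smallest of their prices $p^c_i(S)$.

Ask every agent $(h_i,\emptyset)$. If some agent returns a bundle, apply the deletion rule of step 1 of Figure 1 and end the round. Otherwise perform step 2 of Figure 1. As in Theorem 1, any output is correct and no certificate is deleted. In particular $s\le2\kappa(v)$.

Call the sample *good* if, for all $i$ and $S$,

- at least a $1/(8n)$ fraction of $C$ has $p^c_i(S)\le h_i(S)$, and
- at most a $1/(2n)$ fraction of $C$ has $p^c_i(S)<h_i(S)$.

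Fix $i$ and $S$, and sort $C$ by $p^c_i(S)$. Realize each sample as the element of rank $\lceil U|C|\rceil$, with $U$ uniform on $(0,1]$. Both conditions hold if the $j$-th smallest $U$ lies in $[1/(8n),1/(2n)]$. The numbers of $U$'s below the two endpoints are binomial with means $j/2$ and $2j$. By Chernoff's bounds, the failure probability is at most $e^{-j/6}+e^{-j/4}$. A union bound over the $n2^m$ pairs $(i,S)$ shows that the sample is good with probability at least $1/2$.

A good round either halts or deletes at least a $1/(8n)$ fraction of $C$. Since $|C|\le2^s$, there are $O(ns)$ good rounds for each $s$, and $O(n\kappa(v))$ in all. A round makes at most $2n$ queries, each specified by the sample and one bundle. The deterministic algorithm finds a good sample by exhaustive search.

For the last claim, record each deletion rule together with the at most $n$ bundles and prices that it mentions. Membership in $C$ can then be tested in polynomial time. An NP oracle decides whether $C$ is empty, and finds $\mathrm{win}(h)$ by binary search. By the theorem of Bellare, Goldreich and Petrank [4], a uniformly random witness of a satisfiable instance of any NP relation can be generated in expected polynomial time with an NP oracle. This supplies the samples. The number of rounds is dominated by a sum of $O(n\kappa(v))$ geometric variables of mean 2, so the expected total time is polynomial. $\square$

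The algorithm of [14] also solves a winner determination problem, which is NP-hard in general, in every round.

We now compare demand queries with unrestricted communication.

**Theorem 4** *Let $V$ be any product of finite valuation classes, and let $N=N(\mathrm{win})$. The least worst-case number $Q$ of best-response demand queries needed to compute $\mathrm{win}$ deterministically on $V$ satisfies*

$$N/m\le Q\le3n(N+1).$$

*If all values are integers in $[0,2^b)$, the corresponding number $Q'$ of value and ordinary demand queries satisfies*

$$N/\max(m,b)\le Q'\le3n(N+nb+2),$$

*and the upper bound uses no value queries.*

**Proof:** Fix a rule by which each valuation chooses among its permitted answers. A demand query has at most $2^m$ possible answers, and a value query at most $2^b$. Counting transcripts gives both lower bounds.

For the upper bounds, take a cover by $2^N$ rectangles on which $\mathrm{win}$ is constant. By Lemma 2, the family of their prices $p^R$ contains a decisive system for every $v\in V$. Theorem 2 now bounds $Q$.

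At prices $p^R$ the surplus of agent $i$ is $v_i(A_i)$. So the certificate of Lemma 1 is described by the index of $R$ and $n$ numbers of $b$ bits. In this fixed-length language $\kappa(v)\le\lceil N\rceil+nb$, and Theorem 1 bounds $Q'$. $\square$

If the answers are broadcast, every agent can work out the next query for itself. Hence the deterministic communication complexity of $\mathrm{win}$ is at most $3nm(N+1)$, which is linear in its nondeterministic complexity.

It remains to show that Theorems 1 and 2 are tight. We use an adversary built from a random code. Its analysis is the second-moment calculation behind the Johnson bound.

**Lemma 5** *Let $n\ge4$ and $s\ge12\log n$ be integers, and let $X$ be a set of size $n^6s^3$. There are a family $H$ of $2^s$ maps $X\to\{1,\dots,n\}$ and a strategy for answering distinct probes $(i,z)\in\{1,\dots,n\}\times X$ positively or negatively, with the following property. As long as at most $ns/8$ answers have been positive:*

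*(a) some $c\in H$ has $c(z)\ne i$ for every positive probe $(i,z)$;*

*(b) some $z\in X$ occurs in no negative probe.*

**Proof:** Put $\delta=1/(n^3s)$. Since $2^{s/4}\ge n^3$ and $2^{s/4}\ge s$, we have $2^{s/2}\ge1/\delta$.

Choose $2^s$ maps independently and uniformly. By Hoeffding's inequality, two of them agree on more than a $1/n+\delta$ fraction of $X$ with probability at most $e^{-2\delta^2|X|}=e^{-2s}$. There are fewer than $2^{2s}$ pairs, so we may fix $H$ with no such pair.

Maintain a set $G$, initially $H$, and let $x_{iz}$ be the fraction of $c\in G$ with $c(z)=i$. Answer $(i,z)$ negatively if $x_{iz}>2/n$. Otherwise answer positively, and remove from $G$ all $c$ with $c(z)=i$. Since $1-2/n\ge2^{-4/n}$, after at most $ns/8$ positive answers we have $|G|\ge2^{s/2}\ge1/\delta$. This proves (a).

The average over $z$ of $\sum_i x_{iz}^2$ is the probability that two independent uniform members of $G$ agree at a uniform point. This is at most $1/|G|+1/n+\delta$. Hence the average of $\sum_i(x_{iz}-1/n)^2$ is at most $2\delta$. So at most a $2\delta n^2=2/(ns)$ fraction of the points $z$ have $x_{iz}>2/n$ for some $i$. The set $G$ takes at most $ns/8+1\le ns/4$ values, so negative probes involve at most half of $X$. This proves (b). $\square$

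We embed this adversary in an auction in the manner of the set-disjointness reductions of [17]. Two observations are needed.

*Labeled bundles.* Encode a set of labels by distinct strings of $\ell$ bits. For each pair of agents $i<i'$, create goods $(i,i',t,x)$ with $1\le t\le\ell$ and $x\in\{0,1\}$. For a label $z$, put $(i,i',t,z_t)$ in the bundle $T_i(z)$, and put $(i,i',t,1-z_t)$ in $T_{i'}(z)$. The bundles with a given label partition the goods, and for $i\ne i'$,

$$T_i(z)\cap T_{i'}(z')=\emptyset\iff z=z'. \tag{5}$$

The bundles of one agent are distinct and of equal size, so none contains another.

*Queries as probes.* An XOR valuation is a set of atoms $(T,a)$, including $(\emptyset,0)$. It values $S$ at the largest $a$ among its atoms with $T\subseteq S$. Suppose the possible atoms are known, and a probe asks whether a given atom is present.

To answer a value query on $S$, probe the atoms contained in $S$ by decreasing $a$, and stop at the first one present. To find a demanded bundle and its utility, do the same with all atoms, ordered by decreasing $a-\min_{S\supseteq T}p_i(S)$. A cheapest superset of the first atom present is demanded. One more value query decides whether the proposed bundle is also demanded. So every query of Section 2.1 can be answered with at most two new positive probes.

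**Theorem 5** *Let $n$ and $s$ be as in Lemma 5. There are an auction with $n+1$ agents and $O(n^2\log(ns))$ goods, and a family $P$ of at most $2^{3s}$ price systems, with the following property. Suppose a deterministic algorithm uses value and best-response demand queries, and finds an optimal allocation for every XOR profile that has a certificate in $P$. Then it makes more than $ns/16$ queries on some such profile.*

**Proof:** Use labeled bundles for agents $1,\dots,n$, with label set $X$. Given sets $Y_1,\dots,Y_n\subseteq X$, let $u[Y]$ be the following profile. Agent $i\ge1$ has the atoms $(T_i(z),2)$ for $z\in Y_i$. An additional agent $0$ has the atom $(M,2n-1)$.

By (5), if $\bigcap_iY_i=\emptyset$, then the unique optimum gives $M$ to agent 0. If $\bigcap_iY_i=\{z\}$, then the unique optimum gives $T_i(z)$ to each agent $i\ge1$.

For $c\in H$ and $Z\subseteq X$ with $|Z|\le1$, let $p^{c,Z}=u[Y]$ with $Y_i=(X\setminus c^{-1}(i))\cup Z$. These sets intersect in exactly $Z$. Let $P$ consist of all the systems $p^{c,Z}$. Since $|X|\le(n^3s)^3\le2^{3s/2}$, we have $|P|\le2^{3s}$.

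Answer queries to agent 0 truthfully, and answer the others by Lemma 5. After at most $ns/16$ queries, take $c$ from (a) and $z$ from (b). Let $I_i$ be the set of labels confirmed for agent $i$.

The choices $Y_i=I_i$ and $Y_i=I_i\cup\{z\}$ are both consistent with every answer. Since $I_i\subseteq X\setminus c^{-1}(i)$, their intersections are $\emptyset$ and $\{z\}$, and they have the certificates $p^{c,\emptyset}$ and $p^{c,\{z\}}$ respectively. Their unique optima differ, so the algorithm cannot have stopped. $\square$

## 6 Applications

### 6.1 Arbitrary Bidding Languages

Every profile is a certificate for itself, so bidding languages are also price languages. Let $size(v)$ be the total length in bits of the agents' bids, each written in a self-delimiting code. Theorems 1 and 3 give the following.

**Corollary 1** *For any bidding languages, an optimal allocation can be elicited with $O(n\cdot size(v))$ demand queries. It can also be elicited with demand queries whose total communication is polynomial in $n$, $m$ and $size(v)$.*

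This contains Theorems 1 and 2 of [14], whatever size measure is used there. Their standing assumption of polynomial interpretability gives values of polynomial bit length. The sequence of answers received by a polynomial-query exact learner is then a self-delimiting description of the valuation, of polynomial length. The corollary also covers OR$^*$ bids, which [14] leaves open, although evaluating the quoted prices is then NP-hard.

A polynomial query bound in terms of $size(v)$ could also be obtained by using the halving algorithm as the learner in [14]. The next two applications cannot, because their valuations need not have short descriptions.

### 6.2 Sparse Polynomial Prices

**Corollary 2** *Let $t$ and $b$ be given, and let the valuations be integer-valued but otherwise arbitrary. Suppose there is a Lindahl equilibrium $(A,p)$ in which each agent $i$ demands only $A_i$, and all agents face the same polynomial price function with at most $t$ monomials and $b$-bit integer coefficients. Then $O\big(n(t(m+b)+m\log(n+1))\big)$ best-response demand queries suffice to find $A$.*

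**Proof:** Add 1 to $p_i(A_i)$ for each $i$. By integrality, agent $i$ still demands $A_i$. The revenue of $A$ rises by $n$, and that of any other allocation by less. So the new prices are decisive. There are at most $2^{t(m+b+1)}(n+1)^m$ systems of this form. Apply Theorem 2. $\square$

The monomials are unknown to the auctioneer and may have any degree. The same proof works for integer prices given by small circuits or decision trees.

To see how far prices and valuations can differ in size, let $A$ partition $M$ into nonempty bundles, and price each good at 3. Put $v_i(A_i)=3|A_i|+1$. For every other nonempty $S$, choose $v_i(S)$ freely from $\{3|S|-2,\,3|S|-1\}$. This gives $2^{2^m-2}$ monotone valuations per agent, so in any bidding language most have size $\Omega(2^m)$. Yet all these profiles share a certificate of $O(m\log(n+1))$ bits, namely the perturbed prices in the proof above.

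### 6.3 Classes Closed under Additive Perturbations

For many classes, the tie-breaking order can be removed from Theorem 4. Consider a class of integer valuations that is closed under multiplication by positive integers, and under adding additive valuations with non-negative integer weights. The gross substitutes, submodular and subadditive classes are examples, as are polynomials of a given degree. Let $V(n,m,b)$ be the set of its profiles with values below $2^b$.

**Corollary 3** *For such a class the following are equivalent, where "polynomial" refers to $n$, $m$ and $b$.*

*(i) Some optimal allocation can be elicited with polynomially many demand queries.*

*(ii) Some optimal allocation can be elicited with polynomially many value and demand queries.*

*(iii) Some optimal allocation can be verified with polynomially many bits. That is, $V(n,m,b)$ is covered by $2^{\mathrm{poly}}$ rectangles, each having a common optimal allocation.*

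**Proof:** Clearly (i) implies (ii), and (ii) implies (iii) by counting transcripts.

Assume (iii). With $\beta$ as in (1), the map $v_i\mapsto(n+1)^mv_i+\beta_i$ sends $V(n,m,b)$ into $V(n,m,b+\lceil m\log(n+1)\rceil)$. The image of $v$ has a unique optimum, which is $\mathrm{win}(v)$ for the lexicographic order. Nonempty preimages of rectangles are rectangles, so $N(\mathrm{win})$ is polynomial. Theorem 4 gives (i). $\square$

## 7 Incentives

For a tuple $f$ with $A=\mathrm{win}(f)$, put

$$\tau_j(f)=\max_B\sum_{i\ne j}\big(f_i(B_i)-f_i(A_i)\big).$$

The Vickrey payment of agent $j$ is $\tau_j(v)$. If $p$ is decisive for $v$, the demand inequalities give

$$\tau_j(p)\ge\tau_j(v). \tag{6}$$

**Definition 2** *A decisive price system is **universal** for $v$ if (6) is an equality for every $j$.*

Equality holds exactly when $p$ also supports an optimal allocation of the economy without agent $j$. So these are universal competitive equilibrium prices. Theorem 4 of [14] shows that verifying the Vickrey outcome amounts to announcing such prices. We show that demand queries can also find them.

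**Theorem 6** *Suppose a finite family $P$ contains a universal price system for $v$. Then $\mathrm{win}(v)$, the Vickrey payments and a universal price system can be found with at most $(n^2+4n)(\log|P|+1)$ best-response demand queries.*

*In particular, on any product of finite classes, $(n^2+4n)(N+1)$ such queries suffice, where $N$ is the nondeterministic communication complexity of the Vickrey outcome $(\mathrm{win},\tau)$.*

**Proof:** Normalize $P$ as in Section 4, which does not change $\tau$. Run Figure 2 to obtain $A=\mathrm{win}(v)$ and decisive prices $g^*$ with $g^*_i(A_i)=0$. Reset $D$ to $\{p\in P:A^p=A\}$. This set contains the universal system, by Lemma 1.

While $D$ is nonempty, run the following phase. Put $W=|D|$ and $\theta=W/(2n^2)$. Question the agents as in step 2 of Figure 2, beginning a new phase as soon as $|D|\le W/2$. If all agents say YES to prices $g$, then $g$ is decisive, by the argument of Theorem 2 and the fact that $|D|>n\theta$. In that case replace $g^*$ by the pointwise minimum of $g^*$ and $g$. Then delete every $p$ such that $\tau_j(p)\ge\tau_j(g)$ for all $j$.

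The new $g^*$ is still decisive. It vanishes at each $A_i$, its first maximizer is still $A$, and (3) is preserved under minima.

For each $j$, let $B^j$ attain the maximum in $\tau_j(g)$. A survivor $p$ has $\tau_j(p)<\tau_j(g)$ for some $j$, and hence $p_i(B^j_i)<g_i(B^j_i)$ for some $i$ and $j$. By (2), there are at most $n^2\theta=W/2$ survivors. So every phase at least halves $|D|$. A phase contains at most $n^2$ returned bundles and $n$ YES answers, and there are at most $\log|P|+1$ phases. Adding the cost of Figure 2 gives the stated bound.

A universal $p$ is eventually deleted. Since it satisfies (3), this does not happen because of a returned bundle. So some accepted $g$ has $\tau_j(g)\le\tau_j(p)=\tau_j(v)$ for all $j$. At the end $g^*\le g$, so (6) gives $\tau(g^*)=\tau(v)$. We output $A$, $g^*$ and $\tau(g^*)$.

For the last claim, let $R$ be a rectangle on which the Vickrey outcome is constant. As in [14], exchanging the maxima over allocations and over valuations gives $\tau_j(p^R)=\max_{u\in R}\tau_j(u)$. With Lemma 2, this shows that $p^R$ is universal throughout $R$. Take $P$ to consist of these prices for a smallest cover. $\square$

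On a product of finite classes, truthful answering can be made an ex-post Nash equilibrium. The auctioneer charges the Vickrey payments, and cancels the auction if an agent's answers fit no valuation in its class. A unilateral deviation then leads either to cancellation or to the Vickrey outcome for some misreported valuation. Neither is profitable, because the Vickrey mechanism is truthful and gives truthful agents non-negative utility.

The additional factor of $n$ in Theorem 6 cannot be avoided, even though a single price system serves all the economies.

**Theorem 7** *Let $n$ and $s$ be as in Lemma 5. There are an auction with $n+1$ agents and $O(n^2\log(ns))$ goods, and a family $P$ of at most $2^{2s}$ price systems, with the following property. Suppose a deterministic algorithm uses value and best-response demand queries, and computes the Vickrey payments for every XOR profile that has a universal system in $P$. Then it makes at least $(n+1)\lfloor ns/8\rfloor/2$ queries on some such profile.*

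**Proof:** Use labeled bundles for agents $0,\dots,n$. The labels are $\star$ and the pairs $(j,z)$ with $0\le j\le n$ and $z\in X$. Agent $i$ always has the atom $(T_i(\star),n+1)$. It may also have atoms $(T_i(j,z),n+2)$ with $j\ne i$. Call $j$ *solvable* if, for some $z$, all $n$ other agents have their atom labeled $(j,z)$.

By (5), the atoms satisfied by different agents in an allocation carry the same label. Since $(n+1)^2>n(n+2)$, the allocation labeled $\star$ is the unique optimum. In it the agents other than $j$ receive total value $n(n+1)$, which exceeds $(n-1)(n+2)$. Hence $\tau_j=n$ if $j$ is solvable, and $\tau_j=0$ otherwise.

For each $j$, identify the other agents with $1,\dots,n$. Let $\bar p$ be the profile in which every atom is present. For $c\in H$, obtain $p^{j,c}$ from $\bar p$ by removing, for every $z$, the atom labeled $(j,z)$ of agent $c(z)$. Let $P$ consist of these $1+(n+1)2^s\le2^{2s}$ systems. If a member of $P$ contains all the atoms of $v$ and has the same solvable indices, it is universal for $v$.

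Run a separate copy of the strategy of Lemma 5 for each $j$. Once a copy has given $\lfloor ns/8\rfloor$ positive answers, let it answer all new probes positively. Property (b) then holds for every copy at all times.

If fewer than $(n+1)\lfloor ns/8\rfloor/2$ queries have been made, some copy $j$ has not reached its limit. Let $c$ be given by (a) for that copy. Two profiles are consistent with all the answers.

- In the first, every atom that has not been denied is present. Every index is solvable by (b), so $\bar p$ is universal.
- The second is the same, except that among the atoms labeled $(j,\cdot)$ only the confirmed ones are present. Exactly $j$ is unsolvable, and $p^{j,c}$ is universal.

Agent $j$'s payment differs between the two, so the algorithm cannot have stopped. $\square$

## 8 Conclusions and Future Work

The number of demand queries needed for elicitation is governed by the description length of decisive prices, whether or not the valuations can be learned. For general price families, the worst-case cost is $\Theta(n)$ queries per bit for the allocation and $\Theta(n^2)$ queries per bit for the Vickrey outcome. Some treatment of ties is unavoidable, by the example of Nisan and Segal [16].

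Three questions remain. Our lower bounds are for deterministic algorithms, and randomization might improve the dependence on $n$. The prices in Figure 2 come from a fixed-point theorem, and we do not know an oracle-efficient implementation like that of Theorem 3. Finally, our queries use personalized prices even when the candidate equilibria are anonymous. It would be useful to know when anonymous queries suffice.
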